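# An Instrumented Changes-in-Changes Approach to Policy Learning: Scale-Free Identification and the Threshold for Root-n Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Instrumented difference-in-differences (DiD) identifies an optimal treatment policy under unmeasured confounding, provided that the analyst knows the scale on which trends are additive. Existing scale-free methods need a group whose treatment rate stays constant, or a richer instrument. We show that two periods and one binary instrument suffice when the treatment effect is stable over time. The effect and the time trend are unknown increasing maps, the instrument may affect the outcome directly, and treatment rates may change in both groups. The graph of the effect map is an invariant curve of a planar map determined by the data. From this we obtain point identification of both population counterfactual distributions under a relevance condition and a condition on the fixed points of the trend, and we show that neither can be dropped. We then construct finite-sample confidence sets and a rank-based estimator, and we determine the local minimax exponent. It equals $\min(1/2,\kappa)$, where $\kappa$ compares the growth in the strength of the instrument with the stretching of the outcome distribution in its tails. Root-$n$ estimation and regret are attainable when $\kappa>1/2$. When $\kappa<1/2$, the counterfactual distributions are identified but cannot be estimated at that rate.

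## 1 Introduction

Policy learning uses data to decide who should be treated (Manski, 2004; Athey and Wager, 2021). A policy applies to the whole population, so effects among the treated or among compliers are not enough. With unmeasured confounding, population effects can be recovered from a valid instrumental variable (IV) under no-interaction assumptions (Cui and Tchetgen Tchetgen, 2021) or rank similarity (Chernozhukov and Hansen, 2005).

Instrumented DiD weakens the requirements on the IV. It may affect the level of the outcome, as long as it does not affect the trend (Ye et al., 2023). Zhao and Cui (2023) use this design to identify and learn optimal policies when the treatment effect is stable over time. Related work treats local average effects (Miyaji, 2024; Raaschou-Pedersen, 2026) and multiplicative models (Le et al., 2026).

These mean-based methods fix a scale for the outcome, and the choice matters (Roth and Sant'Anna, 2023). Suppose that the untreated outcome in period $t$ and instrument group $z$ is $e^{t+z}V$, with $V>0$ independent of both, and that treatment does nothing. The DiD of mean outcomes is $(e-1)^2E[V]>0$. With a positive first stage, the Wald rule therefore treats everyone, and it still does so if treatment is slightly harmful.

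In the sharp design, the changes-in-changes model of Athey and Imbens (2006) removes the choice of scale. The extension to fuzzy designs by de Chaisemartin and D'Haultfœuille (2018) identifies effects among switchers when the treatment rate is constant in one group. Otherwise it gives bounds, which are uninformative in their application. The closest work to ours is Bruneel-Zupanc and Beyhum (2024). They identify population quantile effects in the model $Y=h(A,T,U)$ with $U\perp T\mid Z$, one rank at a time, under a joint relevance condition. When treatment, period and instrument are all binary, that model has three unknown monotone maps and only two functional equations. To our knowledge, scale-free point identification of population effects has been open for the basic design with two groups whose treatment rates both change.

In this article, we solve this problem using a scale-free form of the stable effect assumption in Zhao and Cui (2023). Stability removes one unknown map. The remaining equations link different ranks to each other, so they must be studied as a dynamical system. Iteration toward fixed points has been used for identification with continuous treatments by Torgovitsky (2015) and D'Haultfœuille and Février (2015). In those papers the data reveal the one-dimensional map to be iterated. Here that map is the unknown trend, and the data reveal only a planar map that contains it on an unknown invariant curve. Our proofs adapt the cone argument for invariant manifolds (Katok and Hasselblatt, 1995) and Bendixson's area argument.

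Our contributions are as follows. First, we characterize the identified set and prove global point identification. We also show that violating the relevance condition at a single point can produce an infinite-dimensional identified set. Second, we give confidence sets that are valid in finite samples whatever the strength of the instrument. Third, we find the local minimax exponent, which has a phase transition, and attain it with an estimator that has no tuning parameter. Fourth, we bound the regret when covariates are continuous and nuisance functions are fitted by arbitrary algorithms.

Section 2 sets up the framework and Section 3 gives the identification results. Section 4 constructs the estimator and Section 5 analyzes it. Section 6 covers panel data and Section 7 discusses limitations. Proofs are in the Supplementary Material.

## 2 Statistical framework

We observe $n$ independent copies of $(X,A,Y,T,Z)$, consisting of covariates, a binary treatment, a continuous outcome, a period $T\in\{0,1\}$ and a binary instrument. Let $A_t$ be the treatment a unit would take in period $t$. Let $Y_t(a)$ be its potential outcome, with the instrument left at its realized value.

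Fix a continuous nondecreasing utility $\psi$ with values in $[0,1]$. For bounded outcomes, $\psi$ can be affine. A policy $d$ has value $E[\psi\{Y_1(d(X))\}]$. If $H_t^a(\cdot\mid x)$ is the conditional distribution function of $Y_t(a)$, an optimal policy is
$$d_{\rm opt}(x)=I\{\tau(x)>0\},\qquad \tau(x)=\int\{H_1^0(y\mid x)-H_1^1(y\mid x)\}\,d\psi(y).$$
The regret of $d$ is ${\rm Reg}(d)=E[\,|\tau(X)|\,I\{d(X)\ne d_{\rm opt}(X)\}]$.

Until Theorem 7 we work within one covariate stratum and suppress $x$. Every object below may depend on $x$. The observed law determines
$$F_{tz}^a(y)=\Pr(Y\le y,A=a\mid T=t,Z=z),\qquad \Phi_{tz}(y,v)=F^0_{tz}(y)+F^1_{tz}(v),$$
and we write $\Phi_t=(\Phi_{t0},\Phi_{t1})$. The outcome $Y_t(a)$ takes values in a known closed interval $\mathcal Y^a\subset[-\infty,\infty]$. An *increasing map* always means an increasing homeomorphism.

## 3 Instrumented changes-in-changes

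**Assumption 1 (Design).** $A=A_T$ and $Y=Y_T(A)$. Each value of $(T,Z)$ has positive probability, and $T\perp\{A_t,Y_t(a):t,a=0,1\}\mid Z$.

**Assumption 2 (Stable effect).** There is an increasing map $g:\mathcal Y^0\to\mathcal Y^1$ such that, for $t=0,1$, the variables $Y_t(1)$ and $g(Y_t(0))$ have the same law given $(Z,A_t)$.

**Assumption 3 (Exclusion from the trend).** There is an increasing map $s:\mathcal Y^0\to\mathcal Y^0$ such that $Y_1(0)$ and $s(Y_0(0))$ have the same law given $Z$.

Assumption 3 is the changes-in-changes restriction. Assumption 2 is rank similarity, with a counterfactual mapping in the sense of Vuong and Xu (2017) that is the same in both periods. Both assumptions are preserved by increasing transformations of the outcome. Treatment may depend on the untreated outcome, and the same unmeasured variable may modify both the treatment effect and the response to the instrument. The assumptions restrict whole distributions, so they neither imply nor follow from those of Zhao and Cui (2023).

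We call a joint law of the potential variables, together with $(g,s)$, a *structure*.

**Theorem 1.** *A pair of increasing maps $(g,s)$ belongs to a structure that satisfies Assumptions 1–3 and generates the observed law if and only if*
$$\Phi_0\big(y,g(y)\big)=\Phi_1\big(s(y),g(s(y))\big)\quad\text{for all }y\in\mathcal Y^0.\tag{1}$$
*In every such structure,*
$$H_t^0(y)=\sum_z\Pr(Z=z)\,\Phi_{tz}(y,g(y)),\qquad H_t^1=H_t^0\circ g^{-1}.\tag{2}$$

Thus the graph of $g$ is invariant under $\Phi_1^{-1}\circ\Phi_0$. Equation (1) involves $g$ at both $y$ and $s(y)$, so it cannot be solved pointwise. We add two assumptions.

**Assumption 4 (Regularity and overlap).** After some unknown increasing map $\phi:\mathcal Y^0\to[0,1]$ is applied, $Y_t(0)$ given $Z=z$ has a continuous positive density $f_{tz}$ on $[0,1]$. The functions $p_{tz}(y)=\Pr(A_t=1\mid Y_t(0)=y,Z=z)$ are continuous on $[0,1]$, and $0<p_{t0}+p_{t1}<2$.

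From now on, untreated outcomes are measured on this scale, where $s$ is a $C^1$ diffeomorphism. Let $c_t=p_{t1}-p_{t0}$ be the strength of the instrument in period $t$ at a given untreated outcome.

**Assumption 5 (Trend relevance).** The function $c_1$ never vanishes, and $|c_0(y)|<|c_1(y)|$ whenever $s(y)=y$.

The inequality is needed only at fixed points of the trend, which include $0$ and $1$. If the instrument is stronger in period 0, the periods can be relabeled. We put $\rho(y)=c_0(y)/c_1(s(y))$.

The trend is *non-polarizing* if, for some $y^\circ\in[0,1]$, we have $s(y)\ge y$ below $y^\circ$ and $s(y)\le y$ above it. This covers growth, decline, no trend and compression. A *stationary point* is a solution of $\Phi_0(y,v)=\Phi_1(y,v)$ in the interior of $\mathcal Y^0\times\mathcal Y^1$. Stationary points are determined by the observed law.

For estimation we will use one of the following two conditions.

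**Condition 1.** The trend is non-polarizing, and $\Lambda\bar\Lambda<0$ at each of its fixed points, where
$$\Lambda=p_{11}p_{00}-p_{10}p_{01},\qquad\bar\Lambda=(1-p_{11})(1-p_{00})-(1-p_{10})(1-p_{01}).$$

**Condition 2.** $|J_1|>|J_0|$ on $[0,1]^2$, where $J_t$ is the Jacobian determinant of $(y,v)\mapsto\Phi_t(y,g(v))$.

The inequality in Condition 1 says that the DiDs of $\log p$ and of $-\log(1-p)$ have the same sign. It holds, for instance, when $p_{11}>p_{01}$ and $0<p_{10}\le p_{00}<1$. It also allows treatment to rise in both groups (Remark 3). Condition 2 allows polarizing trends. The ratio $J_0/J_1$ does not depend on the coordinates, so it is observable. The integral of $J_1-J_0$ is the DiD of treatment rates, so Condition 2 is a pointwise version of the usual relevance condition.

**Theorem 2.** *Suppose Assumptions 1–5 hold. Call a structure admissible if it satisfies these assumptions and generates the observed law.*

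*(i) If the trend is non-polarizing, or if there is at most one stationary point, all admissible structures have the same $(g,s)$. Hence all the $H_t^a$, the value of every policy and the optimal policy are identified.*

*(ii) If there are $N<\infty$ stationary points, there are at most $2^N$ admissible pairs $(g,s)$.*

*(iii) Under Condition 1 or 2, the true pair is the only solution of (1) among all pairs of increasing maps.*

Part (i) places no bound on the size of the direct effect of $Z$ or on the size of the trend. Next we show that its hypotheses cannot be dropped.

**Theorem 3.** *(i) Suppose Assumptions 1–4 hold and $c_1$ never vanishes. Let $y_-<y_+$ be fixed points with $s(y)>y$ between them and $|\rho(y_-)|>1>|\rho(y_+)|$. There is an interval $I$ with the following property. For every $h$ supported in the interior of $I$ with small enough $C^1$ norm, some observationally equivalent structure satisfying Assumptions 1–4 has effect map $g\circ({\rm id}+h)$ on $I$. If treatment has no effect and $\rho>0$ everywhere, the data are consistent with both signs of $\tau$, for every strictly increasing $\psi$.*

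*(ii) There is an observed law with three admissible structures, all with a polarizing trend. Treatment helps everyone in one of them, harms everyone in another and has no effect in the third.*

**Remark 1.** The hypothesis of Theorem 3(i) involves $c_0$ at only two points. A large DiD of treatment rates therefore does not ensure scale-free identification.

## 4 Rank-based estimators and confidence sets

Let $n_{tz}$ be the cell sizes and $\hat\Phi_{tz}$ the empirical version of $\Phi_{tz}$. For a candidate pair $(\tilde g,\tilde s)$, define
$$\hat G_{0z}(y)=\hat\Phi_{0z}\big(y,\tilde g(y)\big),\qquad\hat G_{1z}(y)=\hat\Phi_{1z}\big(\tilde s(y),\tilde g(\tilde s(y))\big).$$
These are the empirical distribution functions after the candidate effect and trend have been removed. We compare them with extra weight on the tails. With $\bar u=\min(u,1-u)$ and $\omega(u)=\bar u^{1/2}\log_2(1/\bar u)$, let
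$$\mathcal K(\tilde g,\tilde s)=\max_z\,\sup_y\,\inf_{0<u<1}\,\max_t\frac{\sqrt{n_{tz}}\,|\hat G_{tz}(y)-u|}{\omega(u)}.$$

This criterion takes finitely many values, so it has a minimizer $(\hat g,\hat s)$. Substituting $\hat g$, $\hat\Phi$ and the sample frequencies of $Z$ in (2) gives $\hat H$, and hence $\hat\tau$ and $\hat d=I\{\hat\tau>0\}$.

Let $\mathbb U_N$ be the empirical distribution function of $N$ independent uniforms, and put $W_N=\sup_u\sqrt N|\mathbb U_N(u)-u|/\omega(u)$. Let $K_\alpha$ be the $1-\alpha$ quantile of the maximum of four independent variables $W_{n_{tz}}$. Our confidence set is $\mathcal C_\alpha=\{(\tilde g,\tilde s):\mathcal K(\tilde g,\tilde s)\le K_\alpha\}$. Chernozhukov et al. (2009) invert a pivotal statistic in a similar way for a valid IV.

**Theorem 4.** *Under Assumptions 1–3, conditionally on any positive cell sizes, $\Pr\{(g,s)\in\mathcal C_\alpha\}\ge1-\alpha$. Moreover $K_\alpha\le(56/\alpha)^{1/2}$.*

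No relevance, overlap or identification condition is needed for this guarantee.

## 5 Asymptotic analysis of policy learning

Fix a structure $P$ that satisfies Assumptions 1–5 and Condition 1 or 2. Define
$$\kappa=\inf\left\{\frac{\log|c_1(y)/c_0(y)|}{\log s'(y)}:\ s(y)=y,\ s'(y)>1\right\},\tag{3}$$
where an empty infimum and a ratio with $c_0(y)=0$ are infinite. This number does not depend on $\phi$. Under Condition 1, only the endpoints can enter (3). Under Condition 2, $\kappa\ge2$.

Let $\mathcal N_\epsilon$ be the set of structures that satisfy Assumptions 1–4 with the same $\phi$ and the same law of $(T,Z)$ as $P$, and whose $f_{tz}$ and $p_{tz}$ are uniformly within $\epsilon$ of those of $P$. Their effect maps are unrestricted. The loss is $\ell(\hat H,H)=\max_{t,a}\|\hat H_t^a-H_t^a\|_\infty$.

**Theorem 5.** *Let $0<r\le1/2$ and $r<\kappa$. There are $\epsilon>0$ and $C<\infty$ such that, for all $n$,*
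$$\sup_{Q\in\mathcal N_\epsilon}E_Q\big[\ell(\hat H,H)+{\rm Reg}(\hat d)\big]\le Cn^{-r}.$$
*The same bound, with $C$ depending on $\alpha$, holds for the largest loss over the plug-in estimates from all pairs in $\mathcal C_\alpha$.*

**Theorem 6.** *Let $r>\kappa$ or $r=1/2$. For every $\epsilon>0$,*
$$\liminf_{n\to\infty}\ n^r\inf_{\hat H}\sup_{Q\in\mathcal N_\epsilon}E_Q\,\ell(\hat H,H)>0.$$
*If treatment has no effect under $P$, $\rho>0$ everywhere and $\psi=\phi$, the same holds for the minimax regret.*

The local minimax exponent is therefore $\min(1/2,\kappa)$ at every such $P$. The estimator and the confidence set attain it without knowledge of $\kappa$. For $\kappa>1/2$ the rate is exactly $n^{-1/2}$.

**Remark 2.** The following heuristic explains (3). Let $\lambda=s'(0)>1$. Equation (1) propagates $g$ upward from the lower tail. At tail mass $\lambda^{-j}$, the relative sampling error is $\lambda^{j/2}n^{-1/2}$, and each step toward the center multiplies it by $|\rho(0)|$. These contributions are summable when $\lambda\rho(0)^2<1$, which is the condition $\kappa>1/2$. The threshold has the same form as that of Kesten and Stigum (1966) for branching processes. Section G shows that no finite amount of smoothness restores the root-$n$ rate when $\kappa<1/2$.

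**Remark 3.** Suppose that on an unknown scale $Y_t(0)=\Delta t+bZ+\text{(standard logistic error)}$, with $\Delta>0$. Let $(p_{00},p_{01},p_{10},p_{11})$ tend to $(0.2,0.4,0.3,0.8)$ in both tails and vary freely in between, subject to Assumptions 4 and 5. Then Condition 1 holds and $\kappa=\log(2.5)/\Delta$, whatever the direct effect $b$. The transition occurs at $\Delta=2\log 2.5$.

We now restore the covariates. Take any $[0,1]$-valued estimators of $F_{tz}^a(\cdot\mid x)$ and $\Pr(Z=1\mid x)$, and let $\zeta(x)$ be their largest uniform error at $x$. At each $x$, choose a pair that minimizes the uniform distance between the two estimated sides of (1) to within $1/n$. Form $\hat d(x)$ as before.

**Theorem 7.** *Suppose the covariate space is compact, Assumptions 1–5 and Condition 1 or 2 hold at every $x$, and $x\mapsto(f_{tz},p_{tz})$ is continuous in the uniform norm. If $0<k\le1$ and $k<\kappa(x)$ for all $x$, then*
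$${\rm Reg}(\hat d)\le C\int\{\zeta(x)+1/n\}^k\,dP_X(x).$$

In particular, when $\kappa(x)>1$ everywhere, the policy inherits the rate of the nuisance estimators.

## 6 Extension to panel data

Suppose each unit is observed in both periods, and set $F^a_{tz}(y)=\Pr(Y_t\le y,A_t=a\mid Z=z)$. The construction in the proof of Theorem 1 can be applied unit by unit, so the identified set is unchanged and Theorems 1–3 hold.

The proofs of Theorems 4 and 5 use no independence between periods once we take $K_\alpha=(56/\alpha)^{1/2}$, and Theorem 7 is deterministic. The lower bound for $\kappa<1/2$ alters a unit's record with probability $O(1/n)$, so it also applies. Following units over time does not remove the phase transition.

## 7 Discussion

A stable effect allows instrumented DiD to dispense with both a known outcome scale and a stable control group. Stability must be defended on substantive grounds, as in the additive design.

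Several questions remain open. Assumption 4 requires the four untreated distributions to have comparable tails. It allows logistic location shifts and scale changes with Pareto-type tails, but excludes Gaussian location shifts. For $\kappa\le1/2$ we determine the exponent, but not subpolynomial factors. For $\kappa>1/2$ we do not derive a limit distribution or an efficiency bound. Finally, minimizing $\mathcal K$ is a finite search over orderings, and we have not studied its computational cost.

---

# SUPPLEMENTARY MATERIAL

## A Proof of Theorem 1

By Assumptions 1 and 2, $\Pr(Y_t(0)\le y,A_t=1\mid Z=z)=F^1_{tz}(g(y))$. Adding the untreated units gives
$$\Pr(Y_t(0)\le y\mid Z=z)=\Phi_{tz}(y,g(y)).$$
Assumption 3 is then exactly (1). Averaging over $Z$ and using Assumption 2 gives (2).

Conversely, let $(g,s)$ solve (1). Given $Z=z$, draw $(A_t,Y_t)$ from the observed law in cell $(t,z)$, for $t=0,1$, independently of $T$. Set $Y_t(0)=Y_t$ if $A_t=0$ and $Y_t(0)=g^{-1}(Y_t)$ otherwise, and set $Y_t(1)=g(Y_t(0))$. This structure generates the observed law and satisfies Assumptions 1 and 2. Assumption 3 follows from (1). ∎

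## B The linearized equation

A structure's *standard coordinates* transform untreated outcomes by $\phi$ and treated outcomes by $\phi\circ g^{-1}$. In these coordinates $g={\rm id}$ and
$$\Phi_{tz}(y,v)=\int_0^y(1-p_{tz})f_{tz}+\int_0^vp_{tz}f_{tz}.$$

Write $w=(y,v)$, $\mathbf 1=(1,1)$ and $e(w)=v-y$. Let $|\cdot|$ be the $\ell_1$ norm, and let $\Sigma_t=\Phi_{t0}+\Phi_{t1}$. Overlap implies that, for coordinatewise ordered points $w,\bar w$,
$$C^{-1}|w-\bar w|\le|\Sigma_t(w)-\Sigma_t(\bar w)|\le C|w-\bar w|.\tag{4}$$
This holds uniformly over $\mathcal N_\epsilon$ for small $\epsilon$.

Let $\Pi_t$ be the matrix with rows $(1-p_{tz},p_{tz})$, $z=0,1$. Its determinant is $c_t$. Since $f_{0z}(y)=f_{1z}(s(y))s'(y)$,
$$M(y):=D\Phi_1(s(y)\mathbf 1)^{-1}D\Phi_0(y\mathbf 1)=s'(y)\,\Pi_1(s(y))^{-1}\Pi_0(y).$$
We have $\Pi_t\mathbf 1=\mathbf 1$ and $e(\Pi_tw)=c_te(w)$. Therefore
$$M\mathbf 1=s'\mathbf 1,\qquad e(Mw)=m\,e(w),\qquad m:=s'\rho,\tag{5}$$
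and the eigenvalues of $M$ are $s'$ and $s'\rho$.

Let $\bar y$ be a fixed point at which Assumption 5 holds. Evaluating at $\bar y$, put $\theta=\Lambda/(c_1-c_0)$ and $\gamma=(p_{00}-p_{10})/(c_1-c_0)$. Direct calculation gives $(1-\gamma,\gamma)\Pi_t=(1-\theta,\theta)$ for both $t$. Hence $(1-\theta,\theta)$ is a left eigenvector of $M(\bar y)$ for the eigenvalue $s'(\bar y)$. Define
$$\xi(w)=(1-\theta)y+\theta v-\bar y.$$
Since $\bar\Lambda=\Lambda-(c_1-c_0)$, the inequality $\Lambda\bar\Lambda<0$ is equivalent to $0<\theta<1$.

In the next lemma, each $Q$ is written in its own standard coordinates and has trend $s_Q$. The quantities $m$ and $\xi$ are those of the fixed structure $P$.

**Lemma 1.** *Let $P$ satisfy Assumptions 1–5. There is $C$ such that for every $\eta>0$ some $\epsilon>0$ has the following property. Let $Q\in\mathcal N_\epsilon$, let $w,w'\in[0,1]^2$, and put $R=|\Phi_1^Q(w')-\Phi_0^Q(w)|$.*

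*(a) If $|e(w)|\le\epsilon$ and $|w'-s(y)\mathbf 1|\le\epsilon$, then $|e(w')-m(y)e(w)|\le\eta|e(w)|+CR$.*

*(b) If $w,w'$ are within $\epsilon$ of $\bar y\mathbf 1$ and $u=\bar y+\xi(w)\in[0,1]$, then $|\xi(w')-\{s_Q(u)-\bar y\}|\le\eta|e(w)|+CR$.*

*Proof.* For every $u$ we have $\Phi_1^Q(s_Q(u)\mathbf 1)=\Phi_0^Q(u\mathbf 1)$. Hence
$$\Phi_1^Q(w')-\Phi_0^Q(w)=B_1\{w'-s_Q(u)\mathbf 1\}-B_0\{w-u\mathbf 1\},$$
where $B_0,B_1$ are Jacobians averaged over the corresponding segments. Take $u=y$ in (a), and the stated $u$ in (b).

As $\epsilon\to0$, $s_Q\to s$ in $C^1$. By uniform continuity, $B_1^{-1}$ stays bounded and $B_1^{-1}B_0-M(u)\to0$ uniformly. In both cases $|w-u\mathbf 1|\le C|e(w)|$, so
$$w'-s_Q(u)\mathbf 1=M(u)(w-u\mathbf 1)+o(1)|e(w)|+O(R).$$

For (a), apply $e$ and use (5). For (b), apply the row vector $(1-\theta,\theta)$. Here $w-u\mathbf 1=e(w)(-\theta,1-\theta)$, which is annihilated by $(1-\theta,\theta)M(\bar y)$, and $M(u)\to M(\bar y)$. ∎

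## C Proof of Theorem 2

We use the standard coordinates of the true structure. A *monotone curve* is a continuous path from $(0,0)$ to $(1,1)$ with nondecreasing coordinates. It is *invariant* if $\Phi_0(\Gamma)=\Phi_1(\Gamma)$.

By (4), each point $w'$ of an invariant curve has a unique *predecessor* $w$ on it with $\Phi_0(w)=\Phi_1(w')$. The predecessor map is an increasing bi-Lipschitz bijection. In particular, an increasing map $\tilde g$ solves (1) for some $\tilde s$ exactly when its graph is invariant, and then $\tilde g$ determines $\tilde s$.

**Lemma 2.** *Let $\Gamma$ be an invariant monotone curve. Suppose either that $\Gamma$ is the graph of an admissible effect map, or that $\Lambda\bar\Lambda<0$ at all fixed points. If $s(y_-)=y_-$, $y_-\mathbf 1\in\Gamma$ and $s(y)\ge y$ on $[y_-,y_+]$, then $\Gamma$ contains the diagonal over $[y_-,y_+]$.*

By reflection, the same conclusion holds starting from the right end when $s(y)\le y$.

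*Proof.* Let $\bar y\le y_+$ be maximal such that $\Gamma$ contains the diagonal over $[y_-,\bar y]$, and suppose $\bar y<y_+$. We show that $e=0$ on $\Gamma$ just above $\bar y\mathbf 1$, which is a contradiction.

*Case 1: $s(\bar y)>\bar y$.* Then $s^{-1}(\bar y)\in(y_-,\bar y)$. By continuity, points of $\Gamma$ near $\bar y\mathbf 1$ have predecessors on the diagonal. Lemma 1(a), with $Q=P$ and $R=0$, shows that these points lie on the diagonal too.

*Case 2: $s(\bar y)=\bar y$.* Then $\lambda=s'(\bar y)\ge1$. We first show that for some $L$,
$$|e(w)|\le|w-\bar y\mathbf 1|\le L\,\xi(w)\quad\text{for }w\in\Gamma\text{ just above }\bar y\mathbf 1.\tag{6}$$
This is immediate if $0<\theta<1$.

Suppose instead that $\Gamma$ belongs to an admissible structure. Each $F_{10}^a+F_{11}^a$ is $C^1$ with positive derivative in the standard coordinates of either structure. The two coordinate systems therefore differ by $C^1$ diffeomorphisms, and $\Gamma$ is a $C^1$ graph. Since $\Phi_0=\Phi_1$ at $\bar y\mathbf 1$, the second structure's trend also fixes $\bar y$. Apply (5) and Assumption 5 to each structure. The tangent of $\Gamma$ and the vector $\mathbf 1$ are both eigenvectors of $M(\bar y)$ for its eigenvalue of strictly largest modulus, so they are parallel. Thus $e(w)=o(y-\bar y)$ on $\Gamma$, and (6) follows.

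Now take $w_0\in\Gamma$ just above $\bar y\mathbf 1$, and let $w_{j+1}$ be the predecessor of $w_j$. All these points lie above $\bar y\mathbf 1$. Write $e_j,\xi_j$ for the values at $w_j$. While the points remain near $\bar y\mathbf 1$, Lemma 1 gives, for arbitrarily small $\eta$,
$$|e_j|\le(\lambda|\rho(\bar y)|+2\eta)|e_{j+1}|,\qquad\xi_j\ge s(\bar y+\xi_{j+1})-\bar y-\eta|e_{j+1}|.\tag{7}$$

If $\lambda>1$, then (6) and (7) give $\xi_j\ge\lambda'\xi_{j+1}$, with $\lambda'>1$ as close to $\lambda$ as we wish. The sequence therefore stays near $\bar y\mathbf 1$. Since $|\rho(\bar y)|<1$, there is $q<1$ such that
$$|e_0|/\xi_0\le q^j|e_j|/\xi_j\le Lq^j\quad\text{for all }j.$$
Hence $e_0=0$.

If $\lambda=1$, then $|e_j|\le q|e_{j+1}|$ with $q=(1+|\rho(\bar y)|)/2<1$. Since $s(y)\ge y$, we also have $\xi_{j+1}\le\xi_j+\eta|e_{j+1}|$. For small $\eta$, summing and using (6) gives
$$\xi_j\le\xi_0+\frac{\eta|e_j|}{1-q}\le\xi_0+\frac{\xi_j}{2}.$$
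Thus $\xi_j\le2\xi_0$. The predecessor map is Lipschitz, so $w_{j+1}$ is within $C\xi_0$ of $\bar y\mathbf 1$ and (7) applies again. By induction (7) holds for all $j$. Therefore $|e_0|\le q^j$ for all $j$, and $e_0=0$. ∎

**Parts (i) and (ii).** If the trend is non-polarizing, apply Lemma 2 from $0$ up to $y^\circ$ and from $1$ down to $y^\circ$. This proves uniqueness in that case.

In general, associate with an admissible structure the set of points $(y,g(y))$ at which $y$ is an interior fixed point of its trend. By (1), these points are stationary. If two admissible structures have the same set, apply Lemma 2 on each component of $\{y:s(y)\ne y\}$. Their effect maps coincide, which proves (ii).

If $N\le1$, then either two given admissible structures have the same set, or one of them has no interior fixed point. In the latter case that structure is non-polarizing, so they again coincide. This completes (i).

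**Part (iii).** We prove the stronger statement that *the diagonal is the only invariant monotone curve*. Under Condition 1, this follows from Lemma 2 as above.

Under Condition 2, let $\Gamma$ be invariant and let $\Omega$ be the region between $\Gamma$ and the diagonal. For $0<\sigma<2$, the level set $\{\Sigma_t=\sigma\}$ is a decreasing arc that meets each curve once. Its intersection with $\Omega$ is the subarc between the two crossings. Let $\Delta(\sigma)$ be the difference of the values of $\Phi_{t1}$ at these crossings. Both curves are invariant, so $\Delta(\sigma)$ does not depend on $t$.

Along the arc, $d\Phi_{t1}/dv=J_t/\partial_y\Sigma_t$. Change variables from $(y,v)$ to $(\Sigma_t,v)$. Since $J_1$ has constant sign, we obtain
$$\iint_\Omega|J_1|=\int_0^2|\Delta(\sigma)|\,d\sigma\le\iint_\Omega|J_0|.$$
By Condition 2, $\Omega$ has area zero. Hence $\Gamma$ is the diagonal. ∎

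## D Proof of Theorem 3

The next lemma extends a small bump to an invariant curve. It is also used for Theorem 6.

Suppose Assumptions 1–4 hold. Let $y_-<y_+$ be fixed points with $s(y)>y$ between them, and let $|\rho(y_+)|<1$. Fix $y_0\in(y_-,y_+)$ such that $c_1\ne0$ on $[y_0,y_+]$, and put $I_j=[s^j(y_0),s^{j+1}(y_0)]$.

Extend $f_{tz}$ and $p_{tz}$ as constants outside $[0,1]$. The map $\Phi_1$ is injective on the diagonal over $[y_0,y_+]$ and has invertible derivative there. It is therefore a diffeomorphism on a neighborhood of that segment. Hence $\Psi=\Phi_1^{-1}\circ\Phi_0$ is defined and $C^1$ near the segment.

**Lemma 3.** *Let $h$ be $C^1$, supported in the interior of $I_0$, with $\|h'\|_\infty\le\beta$. For small $\beta$, the images under $\Psi^j$, $j\ge0$, of the graph of ${\rm id}+h$ over $I_0$ form the graph of a $C^1$ increasing map $\tilde g$ of $[y_0,y_+]$. It maps each $I_j$ onto itself and has $\tilde g'(y_+)=1$. Moreover $\|\tilde g'-1\|_\infty\to0$ as $\beta\to0$. If $\rho>0$ and $h$ has constant sign, then $\tilde g-{\rm id}$ has that sign. Under Assumption 5, these statements are uniform in $y_0$.*

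*Proof.* As $e(w)\to0$ we have, uniformly,
$$D\Psi(w)=M(y)+o(1),\qquad e(\Psi w)=\{m(y)+o(1)\}e(w).\tag{8}$$
By (5), a tangent of slope $1+\sigma$, with $\sigma$ small, is mapped to a vector with positive first coordinate and slope
$$1+\frac{s'\rho\,\sigma+o(1)}{s'+O(\sigma)+o(1)}.$$
Consider a graph over $I_j$ that is $C^1$-close to the diagonal and agrees with it near the endpoints. Its image is then an increasing graph over $I_{j+1}$ that agrees with the diagonal near the endpoints.

Let $E_j=\sup_{I_j}|\tilde g-{\rm id}|/|I_j|$ and $S_j=\sup_{I_j}|\tilde g'-1|$. Then $E_0,S_0\le\beta$. As long as both are below a small fixed threshold,
$$E_{j+1}\le q_jE_j,\qquad S_{j+1}\le q_jS_j+\varpi(E_j),$$
where $\varpi$ is increasing and $\varpi(0+)=0$. We can take $q_j=q<1$ when $I_j$ lies in a small fixed neighborhood of $y_+$, because $|\rho(y_+)|<1$. For the finitely many other $j$, we can take $q_j=C$. Thus
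$$E_j\le C\beta q^j,\qquad S_j\le C\beta q^j+C\sum_{i<j}q^{j-i}\varpi(C\beta q^i).$$
These bounds tend to zero uniformly in $j$ as $\beta\to0$, which closes the induction. They also tend to zero as $j\to\infty$, which gives the $C^1$ extension to $y_+$. The statement about signs follows from (8).

Under Assumption 5 we can also take $q_j=q$ near $y_-$. The number of remaining indices is then bounded independently of $y_0$, so all constants are uniform. ∎

**Part (i).** Choose $y_0$ so close to $y_-$ that $c_0\ne0$ on $[y_-,s(y_0)]$, and let $I=I_0$. Lemma 3 extends ${\rm id}+h$ up to $y_+$.

Exchanging the periods replaces $s$ by $s^{-1}$ and $\rho(y_-)$ by $1/\rho(y_-)$. The reflected lemma therefore extends ${\rm id}+h$ down to $y_-$. Set $\tilde g={\rm id}$ elsewhere.

The graph of $\tilde g$ is invariant, so Theorem 1 supplies an observationally equivalent structure. It satisfies Assumption 4 because $\tilde g$ is $C^1$-close to the identity. If $\rho>0$, nonzero bumps $h\ge0$ and $h\le0$ give $\tilde g\ge{\rm id}$ and $\tilde g\le{\rm id}$. When the true effect is zero, these give opposite signs of $\tau$.

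**Part (ii).** Take $g={\rm id}$, $f_{0z}=1$ and $(p_{00},p_{01},p_{10},p_{11})=(0,\tfrac12,0,1)$. Let $s$ be a smooth increasing diffeomorphism with $s(1-y)=1-s(y)$, strictly concave on $[\frac12,1]$, with $\lambda=s'(\frac12)>2$. Assumptions 1–5 hold. Equation (1) reduces to $\tilde s=s$ and
$$\tilde g(s(y))=s\big(\{y+\tilde g(y)\}/2\big).\tag{9}$$

By concavity, $v\mapsto s(\frac14+\frac v2)$ has a fixed point $v^*\in(\frac12,1)$ with derivative $\mu\in(0,1)$. So $(\frac12,v^*)$ is a saddle of $\Psi(y,v)=(s(y),s(\frac{y+v}2))$, with eigenvalues $\lambda$ and $\mu$.

The unstable manifold theorem gives a locally invariant $C^1$ curve through a saddle, tangent to the expanding eigenvector (Katok and Hasselblatt, 1995, Section 6.2). Here its slope is $\mu/(\lambda-\mu)>0$. Equation (9) extends it to a function $\tilde g>{\rm id}$ on $(0,1)$ with
$$\tilde g'(s(y))=\frac{s'(\{y+\tilde g(y)\}/2)}{s'(y)}\cdot\frac{1+\tilde g'(y)}2>0.$$

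The limit $v=\tilde g(1-)$ satisfies $v=s(\frac{1+v}2)\ge\frac{1+v}2$, so $v=1$. Similarly $\tilde g(0+)=0$. The first factor in the last display therefore tends to $1$ at both ends, and the recursion gives $\tilde g'\to1$ there.

Thus $\tilde g$ is a $C^1$ diffeomorphism. Its structure satisfies Assumption 4, with $\tilde c_1=1$ and $\tilde c_0=\tilde g'/(1+\tilde g')<1$, so it is admissible. Reflection gives a third structure with effect map below the identity. ∎

## E Proof of Theorem 4

The process $\{\mathbb U_N(u)-u\}/(1-u)$ is a martingale. Its variance at $u=2^{-j}$, $j\ge1$, is at most $2^{1-j}/N$. On $(2^{-j-1},2^{-j}]$ we have $\omega(u)\ge j2^{-(j+1)/2}$. The $L^2$ maximal inequality, summed over $j$ and over both tails, gives
$$\Pr(W_N>K)\le\frac8{K^2}\sum_{j\ge1}j^{-2}\le\frac{14}{K^2}.\tag{10}$$
A union bound now gives the bound on $K_\alpha$.

At the true pair, $\hat G_{0z}$ and $\hat G_{1z}$ are empirical distribution functions of samples from the same continuous law $G_z$. Take $u=G_z(y)$ in the definition of $\mathcal K$, passing to a limit when this is $0$ or $1$. Then $\mathcal K(g,s)$ is at most the maximum of four independent variables distributed as $W_{n_{tz}}$. ∎

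## F Proof of Theorems 5 and 7

Both theorems follow from a deterministic stability bound. Let $\langle w\rangle=\min(|w|,|\mathbf 1-w|)$.

**Lemma 4.** *Let $0\le\nu<1$, $0<k\le1$ and $k<\kappa$. There are $\epsilon$ and $C$ with the following property. Let $Q\in\mathcal N_\epsilon$, $\zeta>0$ and $\delta=\zeta^{1/(1-\nu)}$. In the standard coordinates of $Q$, suppose that increasing maps $\tilde g,\tilde s$ satisfy*
$$|\Phi_1^Q(w')-\Phi_0^Q(w)|\le\zeta(\langle w'\rangle+\delta)^\nu\tag{11}$$
*for all $y$, where $w=(y,\tilde g(y))$ and $w'=(\tilde s(y),\tilde g(\tilde s(y)))$. Then $\|\tilde g-{\rm id}\|_\infty\le C(\zeta+\delta^k)$.*

*Proof.* We may assume that $\zeta$ is small. Write $R$ for the left side of (11), and put $\bar\zeta=\zeta+\delta^k$.

**Step 1: localization.** We claim that $\|\tilde g-{\rm id}\|_\infty$ and $\|\tilde s-s\|_\infty$ tend to zero uniformly as $\epsilon,\zeta\to0$. Take any sequence with $\epsilon,\zeta\to0$. The graphs of $\tilde g$, parametrized by $y+v$, are 1-Lipschitz. Every subsequence therefore has a further subsequence converging to a monotone curve.

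By (11) and the surjectivity of $\tilde s$, the limit is invariant for $P$. By Section C it is the diagonal. Now (4) and (11) give $\tilde s\to s$, which proves the claim.

**Step 2: the expanding fixed points.** Call a fixed point a *source* if $|m|\ge1$ there. Under Condition 2, $s'^2|\rho|=|\det M|<1$ at fixed points. Since also $|\rho|<1$, there are no sources, and $\kappa\ge2$. Under Condition 1, a source has $s'>1$ and must be an endpoint.

Suppose $0$ is a source, the case of $1$ being symmetric. Put $\lambda=s'(0)$. Since $0<\theta<1$, we have $|e(w)|\le|w|\le L\xi(w)$ on the whole square. For a small constant $\xi_0$, let
$$E=\sup\{|e(w)|/\xi(w)^{1-k}:\ w\in{\rm graph}(\tilde g),\ 0<\xi(w)\le\xi_0\}.$$
This is finite. Let $B\ge1$ be a large constant. Points with $\xi\le B\delta$ contribute at most $L(B\delta)^k$.

Consider a point $w'$ with $B\delta\le\xi(w')\le\xi_0$, and let $w$ be paired with it as in (11). Since $\zeta=\delta^{1-\nu}$,
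$$R\le C\zeta\,\xi(w')^\nu\le C\min\{B^{\nu-1}\xi(w'),\ \bar\zeta\,\xi(w')^{1-k}\}.\tag{12}$$
By (4), $|w|\le C\xi(w')$, so Lemma 1 applies when $\xi_0$ is small.

Lemma 1(b) and the first bound in (12) give $\xi(w')\ge\lambda'\xi(w)$. We can make $\lambda'>1$ as close to $\lambda$ as we wish by taking $B$ large and $\eta,\xi_0,\epsilon$ small. Lemma 1(a) and the second bound in (12) then give
$$\frac{|e(w')|}{\xi(w')^{1-k}}\le\frac{\lambda|\rho(0)|+2\eta}{\lambda'^{\,1-k}}\,E+C\bar\zeta.$$
Because $k<\kappa$, we have $|\rho(0)|\lambda^k<1$, so the coefficient of $E$ can be made less than one. Taking the supremum yields $E\le C\bar\zeta$.

By Step 1, there is therefore a fixed relatively open neighborhood $\mathcal O$ of the sources on which $|\tilde g-{\rm id}|\le C\bar\zeta$. If there are no sources, let $\mathcal O$ be empty.

**Step 3: the rest of the interval.** Every fixed point outside $\mathcal O$ has $|m|<1$. By compactness there are $b,\eta>0$ and $q\in(0,1)$ such that $|m(y)|+\eta\le q$ whenever $y\notin\mathcal O$ and $|s(y)-y|\le b$. By Step 1 we may assume that $\|\tilde s-s\|_\infty\le b/2$ and that Lemma 1(a) applies everywhere with this $\eta$.

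Start at any $y_0$, and put $y_{j+1}=\tilde s^{-1}(y_j)$ and $e_j=\tilde g(y_j)-y_j$. Then
$$|e_j|\le(|m(y_{j+1})|+\eta)|e_{j+1}|+C\zeta.$$
The sequence $(y_j)$ is monotone, because $\tilde s$ is increasing. If $j\ge1$ and $|s(y_j)-y_j|>b$, then $|y_{j-1}-y_j|>b/2$. This can happen at most $2/b$ times.

Consequently, up to the first entry into $\mathcal O$, the product of the first $j$ coefficients is at most $Cq^j$. This gives $|e_0|\le Cq^j|e_j|+C\zeta$. If the sequence enters $\mathcal O$, use Step 2. Otherwise let $j\to\infty$. ∎

**Proof of Theorem 5.** Choose $k\le1$ with $r<k<\kappa$, and choose $\nu\in(0,1/2)$ with $k/(1-\nu)\ge2r$. Work in the standard coordinates of $Q$. Outside an event of exponentially small probability, every $n_{tz}$ is of order $n$. We condition on such cell sizes.

In each cell, order the observations first by treatment and then by outcome, once with each treatment level placed first. The probability integral transform for either ordering gives a uniform sample. Let $W$ be the maximum of the resulting eight statistics $W_{n_{tz}}$ and the four in Section E. By (10), $E[W]\le C$. The first eight statistics control both tails of every $\hat F^a_{tz}$.

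Consider any pair with $\mathcal K\le W+K_\alpha$. This includes $(\hat g,\hat s)$ and every element of $\mathcal C_\alpha$. Put $\zeta_1=C(1+W+K_\alpha)n^{-1/2}$ and $\delta_1=\zeta_1^{1/(1-\nu)}$. Fix $y$, and write $w_0=w$ and $w_1=w'$ for the points in (11). Since $\omega(u)\le C\bar u^\nu$, there are $u_0,u_1\in(0,1)$ such that, for all $t,z$,
$$|\hat\Phi_{tz}(w_t)-\Phi^Q_{tz}(w_t)|\le\zeta_1|w_t|^\nu,\qquad|\hat\Phi_{tz}(w_t)-u_z|\le\zeta_1u_z^\nu.\tag{13}$$

Young's inequality gives $\zeta_1a^\nu\le\eta a+C_\eta\delta_1$ for $a\ge0$. Sum (13) over $z$ and use (4). It follows that $|w_0|+\delta_1$, $|w_1|+\delta_1$ and $u_0+u_1+\delta_1$ are within constant factors of each other. Hence
$$|\Phi_1^Q(w')-\Phi_0^Q(w)|\le C\zeta_1(|w'|+\delta_1)^\nu.$$
The same argument for upper tails replaces $|w'|$ by $|\mathbf 1-w'|$. Thus (11) holds with $\zeta=C\zeta_1$.

Lemma 4 and the trivial bound $\|\tilde g-{\rm id}\|_\infty\le1$ give $\|\tilde g-{\rm id}\|_\infty\le C\zeta^{2r}$. The same bound holds for $\tilde g^{-1}$. Since $\Phi^Q_t$ is Lipschitz, the loss is at most $C\zeta^{2r}$ plus the error in the sample frequency of $Z$. Because $2r\le1$ and $E[W]\le C$, its expectation is at most $Cn^{-r}$. Finally, ${\rm Reg}(\hat d)\le|\hat\tau-\tau|\le2\ell(\hat H,H)$. ∎

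**Proof of Theorem 7.** At the true pair, the estimated sides of (1) differ by at most $8\zeta(x)$. At the selected pair, the true sides therefore differ by at most $16\zeta(x)+1/n$.

Apply Lemma 4 with $\nu=0$. The lemma involves a structure only through $(f_{tz},p_{tz})$. By compactness, finitely many of its neighborhoods cover all $x$, so its constant is uniform. Hence $|\hat\tau(x)-\tau(x)|\le C\{\zeta(x)+1/n\}^k$. Integrating over $x$ bounds the regret. ∎

## G Proof of Theorem 6

We use Le Cam's two-point method in the standard coordinates of $P$. It suffices to find two structures in $\mathcal N_\epsilon$ whose $n$-sample laws are within $1/2$ in total variation and whose counterfactual distributions differ by order $n^{-r}$. For regret, we need values of $\tau$ with opposite signs and magnitudes at least of that order. Fix a smooth nonzero $h_0\ge0$, supported inside $(0,1)$, with $|h_0'|\le1$.

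**Part 1: $r=1/2$.** Approximate $s$ in $C^1$, and $f_{0z}$ and $p_{tz}$ uniformly, by smooth functions with $0<p_{tz}<1$. Define $f_{1z}$ through Assumption 3. This gives a smooth structure in $\mathcal N_\epsilon$.

Give it the two effect maps ${\rm id}\pm bn^{-1/2}h_0$. The observed densities are bounded below and differ by $O(bn^{-1/2})$. Their squared Hellinger distance is $O(b^2/n)$, so the total variation condition holds for small $b$. The functions $H_t^1$ differ by order $n^{-1/2}$. In the setting of the regret statement, the values of $\tau$ have opposite signs and are of that order.

This also proves the theorem for $r>\kappa\ge1/2$.

**Part 2: $\kappa<1/2$ and $r>\kappa$.** Condition 1 must hold. By reflection, assume that (3) is attained at $0$. Put $\lambda=s'(0)>1$ and $\rho_0=|\rho(0)|>0$, and let $y_+$ be the next fixed point.

*Construction.* Let $\delta=b/n$, $I_0=[\delta,s(\delta)]$ and
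$$h(y)=\pm\beta|I_0|\,h_0\big((y-\delta)/|I_0|\big).$$
Extend ${\rm id}+h$ by Lemma 3, and set the result $g_\pm$ equal to the identity outside $[\delta,y_+]$. For a small fixed $\beta$, the map $g_\pm$ is as close to the identity in $C^1$ as we wish, uniformly in $n$.

Define an observed law $Q_\pm$ by drawing from $P$ and replacing $Y$ by $g_\pm(Y)$ only when $T=1$, $A=1$ and $Y\in I_0$. This event has probability $O(b/n)$. For small $b$, the $n$-sample laws of $P$, $Q_+$ and $Q_-$ are therefore pairwise within $1/2$ in total variation.

*Membership in the model.* We check that the graph of $g_\pm$ is invariant for $Q_\pm$. The map $\Phi_0$ is unchanged, and $\Phi_1(y,v)$ changes only for $v\in I_0$.

- For $y\in I_0$, the replacement gives $\Phi_1^{Q_\pm}(y,g_\pm(y))=\Phi_1(y\mathbf 1)=\Phi_0(s^{-1}(y)\mathbf 1)$. The point $s^{-1}(y)\mathbf 1$ lies on the graph.
- Over $I_j$ with $j\ge1$, the graph is the image under $\Psi$ of the graph over $I_{j-1}$.
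- Elsewhere, the points and their predecessors lie on the unchanged diagonal.

Theorem 1 now gives a structure for $Q_\pm$ with effect map $g_\pm$. Its treated subdensity of $Y_t(0)$ is $(p_{tz}f_{tz})(g_\pm(y))\,g_\pm'(y)$, except for $t=1$ and $y\in I_0$, where it is unchanged. Its untreated subdensities are unchanged. The structure therefore belongs to $\mathcal N_\epsilon$ for small $\beta$.

*Separation.* Let $e_\pm=g_\pm-{\rm id}$ and fix a small $\eta>0$. By (8), we can choose $\xi_0$ and $\beta$ so small that the following holds on $[\delta,\xi_0]$. Each application of $\Psi$ multiplies $|e_\pm|$ by at least $\lambda\rho_0-\eta$, and it stretches the first coordinate along the graph by at least $\lambda-\eta$. We can also require $s'\le\lambda+\eta$ on $[0,\xi_0]$.

Let $j$ be the largest integer with $(\lambda+\eta)^{j+1}\delta\le\xi_0$. Then $I_j\subset[0,\xi_0]$, and $j$ changes of variable give
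$$\int_{I_j}|e_\pm|\ \ge\ C^{-1}\beta\delta^2\{(\lambda-\eta)(\lambda\rho_0-\eta)\}^j\ \ge\ C^{-1}\beta\,\delta^{\kappa_\eta},\tag{14}$$
where
$$\kappa_\eta=2-\frac{\log\{(\lambda-\eta)(\lambda\rho_0-\eta)\}}{\log(\lambda+\eta)}\ \longrightarrow\ \frac{\log(1/\rho_0)}{\log\lambda}=\kappa\quad\text{as }\eta\to0.$$
Choose $\eta$ with $\kappa_\eta<r$.

The period-0 data have the same law under $P$ and $Q_\pm$. By (2), overlap and (14), their functions $H_0^0$ differ by at least a constant times $n^{-r}$.

In the setting of the regret statement, $e_+\ge0\ge e_-$ by Lemma 3, and $\tau(Q_\pm)=\int e_\pm\,dH_1^{0,Q_\pm}$. The integrating measure has a density bounded below. Hence $\pm\tau(Q_\pm)\ge C^{-1}n^{-r}$, which completes the proof. ∎

**The smoothness claim in Remark 2.** Suppose the observed densities of $P$ are smooth and positive in standard coordinates, and fix $\gamma>0$. Replace $\beta$ by $\beta\delta^\gamma$ in Part 2. The observed densities of $Q_\pm$ then remain in a fixed Hölder ball of order $\gamma$. They differ from those of $P$ by $O(\delta^\gamma)$ on a set of mass $O(\delta)$, so the squared Hellinger distance is $O(\delta^{1+2\gamma})$.

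Taking $\delta=bn^{-1/(1+2\gamma)}$ in (14) gives the lower bound $n^{-(\gamma+r)/(1+2\gamma)}$. For $\kappa<r<1/2$, this is slower than $n^{-1/2}$.
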